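\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\mN}{\mathcal N}
\newcommand{\sk}{\mathsf s}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\re}{Re}

\title[The Interference Phase in Finite Dimension]{The Interference Phase of Directed Polymers with Signed and Complex Weights in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the sum, over directed paths in $\Z^D$, of products of i.i.d.\ signed or complex weights. On a tree, such sums have an interference phase, predicted by Cook and Derrida and established by Derrida, Evans and Speer, in which the sum grows like its root mean square and exponentially faster than its mean. We prove that on the lattice this phase exists if and only if $D\geq 4$. Wherever we establish the phase, the normalized sum converges to a Gaussian with a positive random variance. In high dimension we locate its boundary with the coherent phase exactly. For random signs this gives a sharp sign transition of the kind proposed by Nguyen, Spivak and Shklovskii. Our starting point is the count of collisions among four paths that Hanin and Nica used to compute the fluctuations of the neural tangent kernel.
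\end{abstract}

\maketitle

\section{Introduction}
An electron tunnels through a disordered insulator along many routes at once, and the amplitudes of these routes can cancel. Nguyen, Spivak and Shklovskii \cite{NSS} modelled this by a sum over directed paths. We consider the total amplitude
\begin{equation}\label{E:Z}
Z_n~=~\sum_{\gamma}\prod_{t=1}^n \xi_{\gamma_t},
\end{equation}
where $\gamma$ runs over the $D^n$ paths in $\Z^D$ that start at the origin and take $n$ steps from $\{e_1,\ldots,e_D\}$. The weights $\xi_z$ are i.i.d.\ real or complex random variables. For positive weights, $Z_n$ is the partition function of a directed polymer with $D-1$ transverse dimensions. For general weights there are two simple guesses for its size:
\begin{enumerate}
\item[(i)] the paths add coherently, and $|Z_n|$ grows like $|\E Z_n|$;
\item[(ii)] the paths add like noise, and $|Z_n|$ grows like $(\E|Z_n|^2)^{1/2}\gg|\E Z_n|$.
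\end{enumerate}
Cook and Derrida \cite{CD} predicted that on a tree each guess is correct in some range of parameters, and that there is also a frozen phase dominated by a few heavy paths. Derrida, Evans and Speer \cite{DES} proved this. Regime (ii), their phase III, has no analog for positive weights. We call it the \emph{interference phase}.

This leaves the question of whether the interference phase occurs on a finite-dimensional lattice. Paths on a tree never meet again after they separate. On a lattice they do, and the interference between them is itself a source of disorder, even when all weights have modulus one. We answer the question in every dimension. Normalizing $\E|\xi|^2=1$, we show the following.
\begin{enumerate}
\item The interference phase exists for every $D\geq4$. It contains all random signs and random phases with small mean, and for these
\[Z_n\big/(\E|Z_n|^2)^{1/2}~\longrightarrow~\sqrt W\,\mN,\]
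where $W>0$ and $\mN$ is an independent Gaussian. See Theorem \ref{T:four}.
\item If $D$ is large compared with $\E|\xi|^4$, then the change from (i) to (ii) occurs exactly at
\[|\E\xi|^2~=~\pi_D,\]
where $\pi_D$ is the probability that two independent directed walks from the origin meet again. See Theorem \ref{T:high}.
\item For $D=2,3$, no law of the weights is in the interference phase. See Theorem \ref{T:low}.
\end{enumerate}

The approach comes from the work of Hanin and Nica \cite{HN} on deep neural networks. They write a fourth moment as a sum over four paths, which must travel in pairs and can exchange partners only when the pairs collide. The sum then becomes an average over two independent paths, with a bounded cost for each collision. For real weights of mean zero, the same count gives
\begin{equation}\label{E:loops}
\frac{\E Z_n^4}{(\E Z_n^2)^2}~=~\mathcal E\left[3^{\#\mathrm{loops}}\,(\E\xi^4)^{\#\mathrm{collisions}}\right].
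\end{equation}
Here $\mathcal E$ averages over two independent directed walks, a collision is a time in $[1,n]$ at which they coincide, and a loop is a maximal interval of times at which they do not. In a network with layer widths $n_j$ the expected number of collisions is $\sum_j1/n_j$, the depth-to-width parameter of \cite{HN}. The lattice behaves like a network whose width at depth $t$ is of order $t^{(D-1)/2}$. The parameter therefore stays bounded at infinite depth precisely when $D\geq4$.

\subsection{Prior Work}
The rigorous results on the interference phase that we know of concern hierarchical or log-correlated models: trees \cite{DES,MM}, multiplicative cascades \cite{BJM} and Gaussian multiplicative chaos \cite{LRV,Lac22}. Gaussian limits with random variance occur in the last two settings, and deriving them from the convergence of a martingale bracket is the strategy of \cite{Lac22}. We are not aware of an earlier proof that the phase exists on a finite-dimensional lattice, or that it is absent in low dimension for weights of constant modulus.

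There is a large physics literature. The factor $3$ in \eqref{E:loops} already appears, as an attraction between pairs of replicas, in the work of Medina, Kardar, Shapir and Wang \cite{MKSW,MK}. Goldschmidt and Blum \cite{GB} studied the phase diagram by the replica method. For real weights, it was proposed in \cite{NSS} that the sign of the amplitude becomes unpredictable above a critical concentration of negative weights. This has been debated since, by numerical and heuristic arguments; see \cite{KH,BLS}.

We borrow several tools from positive models. The $L^2$ martingale argument in the coherent phase is Bolthausen's \cite{Bol}. Bounds on the meetings of directed walks in high dimension go back to oriented percolation \cite{CoxD}. For positive weights, the quenched and annealed free energies differ in one and two transverse dimensions \cite{CV,Lac10}. Our proof of Theorem \ref{T:low} adapts the coarse graining and the quadratic test statistic of Lacoin \cite{Lac10}. The new features are that we tilt by $|Z_n|^2$ in place of $Z_n$, which leads to complex measures, and that the statistic must detect interference.

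\subsection{Implications and Future Work}
For the usual positive polymer, weak disorder persists beyond the threshold for $L^2$ boundedness (see \cite{BS}). Theorem \ref{T:high} shows that when the transition is driven by cancellations, the $L^2$ threshold is the true critical point in high dimension. The free energy is then explicit on both sides of it.

We locate the boundary only for large $D$, and we do not compute how large. We do not treat the frozen phase, or amplitudes with both endpoints fixed, which is the setting of \cite{NSS}. Theorem \ref{T:low} concerns the size of $Z_n$ and leaves open the behavior of its sign for $D=2,3$.

\section{Formal Statement of Results}\label{S:formal}
Throughout, $D\geq 2$, the weight $\xi$ is square integrable and not almost surely constant, and $\P(\xi=0)=0$. After multiplying $\xi$ by a complex number we may assume
\[\E|\xi|^2=1,\qquad m:=\E\xi\in[0,1),\]
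and that $\xi$ is real if its law is carried by a line through the origin. We write $\sigma^2=1-m^2$ and $\mu_4=\E|\xi|^4$, and we use the convention $0^0=1$.

Let $u_t$ be the probability that two independent uniform directed walks from the origin coincide at time $t$, and let $\pi_D$ be the probability that they coincide at some time $t\geq1$. Then $u_1=1/D$ and $\sum_{t\geq1}u_t=\pi_D/(1-\pi_D)$, and $\pi_D<1$ if and only if $D\geq4$. If $m^2>\pi_D$, put $\lambda=D^2m^2$. If $m^2\leq\pi_D$, let $\lambda\geq D^2m^2$ be the unique positive solution of
\begin{equation}\label{E:lambda}
\sigma^2\sum_{t\geq1}m^{2t-2}D^{2t}u_t\,\lambda^{-t}~=~1.
\end{equation}
Thus $\lambda=D$ when $m=0$, and $\lambda>D^2m^2$ exactly when $m^2<\pi_D$. We have $\E Z_n=(Dm)^n$, and \eqref{E:second} below shows that $(\E|Z_n|^2)^{1/n}\to\lambda$.

\begin{definition}[Interference phase]
The law of $\xi$ is in the interference phase if $\lambda>D^2m^2$ and
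\begin{equation}\label{E:free}
\frac1n\log|Z_n|~\longrightarrow~\frac12\log\lambda\qquad\text{in probability.}
\end{equation}
\end{definition}

Let $\mN$ be independent of the weights. It is a standard real Gaussian if $\xi$ is real, and a standard complex Gaussian otherwise. Our existence results give the limit law
\begin{equation}\label{E:limit}
\frac{Z_n}{(\E|Z_n|^2)^{1/2}}~\longrightarrow~\sqrt W\,\mN\quad\text{stably},\qquad \E W=1,\quad W>0\ \text{ a.s.},
\end{equation}
where $W$ is a function of the weights. Stable convergence means that convergence in law holds conditionally on any event of positive probability determined by the weights. The limit has no atom at zero, so \eqref{E:limit} implies \eqref{E:free}.

\begin{theorem}[The Interference Phase Exists for $D\geq4$]\label{T:four}
Let $D\geq4$ and $K_D=(3\pi_D-2/D)^{-1}$. Then $K_D>1.2$. For each $K\in[1,K_D)$ there is $m_0=m_0(D,K)>0$ such that every law with $\mu_4\leq K$ and $m\leq m_0$ satisfies \eqref{E:limit} and is in the interference phase.
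\end{theorem}

Weights of modulus one have $\mu_4=1$, so they meet the fourth moment condition in all these dimensions. For large $D$ we can remove the restriction on the mean.

\begin{theorem}[Exact Phase Boundary in High Dimension]\label{T:high}
There is a universal constant $c_0>0$ such that the following holds for $D\geq 4$.
\begin{enumerate}
\item[(a)] If $m^2>\pi_D$, then $Z_n/\E Z_n$ converges almost surely to a non-zero limit.
\item[(b)] If $m^2\leq\pi_D$ and $\mu_4\leq c_0D$, then \eqref{E:limit} holds.
\end{enumerate}
In particular, every law with $\mu_4\leq c_0D$ satisfies \eqref{E:free}, and it is in the interference phase if and only if $m^2<\pi_D$.
\end{theorem}

Part (b) includes the critical point. The next result shows that the range of dimensions in Theorem \ref{T:four} is optimal.

\begin{theorem}[No Interference Phase for $D\leq3$]\label{T:low}
Let $D\in\{2,3\}$. For every law of $\xi$ there is $c>0$ such that, almost surely,
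\[\limsup_{n\to\infty}\frac1n\log|Z_n|~\leq~\frac12\log\lambda-c.\]
\end{theorem}

\begin{corollary}[Sign Transition]\label{C:sign}
Let $D\geq4$, and let $\xi=\pm1$ with $\P(\xi=-1)=\varrho\in(0,1/2]$. Put
\[\varrho_c~=~\tfrac12\left(1-\sqrt{\pi_D}\right).\]
If $\varrho<\varrho_c$, then almost surely the sign of $Z_n$ is eventually constant. There is $\varrho_1\in[\varrho_c,1/2)$ such that for $\varrho\geq\varrho_1$ we have $\P(Z_n>0)\to1/2$, and almost surely $Z_n$ takes both signs infinitely often. If $D\geq1/c_0$, one can take $\varrho_1=\varrho_c$.
\end{corollary}

\subsection{Organization of the Article}
In \S\ref{S:notation} we rewrite $Z_n$ as the output of a network with centered weights and skip connections. In \S\ref{S:outline} we reduce the theorems to four propositions and describe the ideas behind them. The propositions are proved in \S\ref{S:small}--\S\ref{S:low}.

\section{Notation}\label{S:notation}
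The time of a site $z\in\Z^D$ is $t(z)=z_1+\cdots+z_D$, and layer $t$ is $H_t=\{z:t(z)=t\}$. Let $p(z)$ be the probability that the uniform directed walk from $0$ visits $z$. Put $p_t^*=\max_{H_t}p$, so that $u_t=\sum_{z\in H_t}p(z)^2\leq p_t^*$. Convolution on $\Z^D$ is denoted by $*$.

\begin{definition}[Skip connections and their renewal process]
Let $\theta=Dm/\sqrt\lambda\in[0,1]$ and $A=D\sigma/\sqrt\lambda$. Set $a(z)=A\theta^{t(z)-1}p(z)$ if $t(z)\geq1$, and $a(z)=0$ otherwise. Define
\[q=a^2,\qquad G=\sum_{k\geq1}q^{*k},\]
and, for $t\geq1$,
\[q_t=\sum_{z\in H_t}q(z)=A^2\theta^{2t-2}u_t,\qquad g_t=\sum_{z\in H_t}G(z),\qquad G_t^*=\max_{H_t}G.\]
We also set $g_0=1$ and $g_t=0$ for $t<0$.
\end{definition}

If $m^2>\pi_D$, then $\sum_zq(z)<1$ and hence $\sum_tg_t<\infty$. If $m^2\leq\pi_D$, then \eqref{E:lambda} says that $q$ is a probability distribution. In that case $G(z)$ is the probability that the walk with step law $q$ visits $z\neq0$. By the renewal theorem,
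\[g_t\leq1,\qquad g_t\to1/\bar t,\qquad \bar t:=\sum_{t\geq 1}tq_t.\]
Note that $A^2=Dq_1\leq D$, and that $\theta<1$ if and only if $m^2<\pi_D$.

\begin{definition}[Collision sums]
Let $r(v)=\sum_ya(y)a(y+v)$, and set
\[\beta=\sum_zG(z)^2,\qquad S=\sum_vr(v)^2.\]
\end{definition}

The number $\beta$ is the expected number of sites $z\neq 0$ shared by two independent walks with step law $q$. It plays the role of $\sum_j1/n_j$. Expanding the square gives $S=\sum_z(a*a)(z)^2$, and $(a*a)(z)=A^2(t-1)\theta^{t-2}p(z)$ on $H_t$ for $t\geq 2$. Hence
\begin{equation}\label{E:S}
S~=~A^4\sum_{t\geq2}(t-1)^2\theta^{2t-4}u_t.
\end{equation}

\begin{definition}[Amplitudes]
For $z\in\N^D$, where $\N=\{0,1,\ldots\}$, let $\psi(z)$ be $\lambda^{-t(z)/2}$ times the sum \eqref{E:Z} restricted to paths ending at $z$. For $z\neq0$ put
\[\eta_z=\frac{\xi_z-m}\sigma,\qquad U(z)=\frac AD\sum_{i=1}^D\psi(z-e_i),\qquad Y(z)=\eta_zU(z).\]
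Set $\psi(0)=\eta_0=U(0)=Y(0)=1$, and let $\psi,U,Y$ vanish outside $\N^D$. Finally, put
\[\kappa=\sigma^{-4}\,\E|\xi-m|^4\geq 1,\qquad R(z)=\E|U(z)|^4.\]
\end{definition}

For $z\in\N^D\setminus\{0\}$ we have
\[\psi(z)~=~\xi_zU(z)/\sigma~=~Y(z)+\frac\theta D\sum_i\psi(z-e_i).\]
Iterating gives $\psi(z)=\sum_y\theta^{t(z-y)}p(z-y)Y(y)$, the sum being over $y$ with $z-y\in\N^D$. Therefore
\begin{equation}\label{E:network}
U(z)=\sum_ya(z-y)Y(y)\quad(z\neq0),\qquad \lambda^{-n/2}Z_n=\sum_{t(y)\leq n}\theta^{n-t(y)}Y(y).
\end{equation}
Order $\N^D$ layer by layer, and reveal the weights one at a time in this order. Since $U(y)$ depends only on earlier layers, the $Y(y)$ with $y\neq0$ are martingale differences. By orthogonality, for $z\neq 0$,
\begin{equation}\label{E:second}
\E|U(z)|^2=\sigma^2\,\E|\psi(z)|^2=G(z),\qquad \lambda^{-n}\E|Z_n|^2=\sum_{t=0}^n\theta^{2(n-t)}g_t.
\end{equation}

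\section{Overview of Proof of Theorems \ref{T:four}--\ref{T:low}}\label{S:outline}
The main estimate is that four paths have finite total weight of ending in a collision:
\begin{equation}\label{E:H}
\sum_zR(z)~<~\infty.
\end{equation}
We prove it in two regimes.

\begin{proposition}[Four paths with small mean]\label{P:small}
Let $D\geq4$. Then $K_D>1.2$. For $K\in[1,K_D)$ there is $m_0(D,K)\in(0,\sqrt{\pi_D})$ such that \eqref{E:H} holds whenever $\mu_4\leq K$ and $m\leq m_0$.
\end{proposition}

\begin{proposition}[Four paths in high dimension]\label{P:high}
There is a universal $c_0\in(0,1/8]$ such that \eqref{E:H} holds whenever $\mu_4\leq c_0D$ and $m^2\leq\pi_D$.
\end{proposition}

The remaining two propositions give the limit laws and the low-dimensional bound.

\begin{proposition}[Limit laws]\label{P:limit}
If $m^2>\pi_D$, then $Z_n/\E Z_n$ converges almost surely to a non-zero limit. Suppose instead that $m^2\leq\pi_D$, that $\mu_4<\infty$, and that $\theta<1$ or $D\geq8$. Then \eqref{E:H} implies \eqref{E:limit}.
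\end{proposition}

\begin{proposition}[Decay in low dimension]\label{P:low}
If $D\leq3$, then $\E|Z_n|\leq Ce^{-cn}\lambda^{n/2}$ for some $C,c>0$.
\end{proposition}

Theorem \ref{T:four} follows from Propositions \ref{P:small} and \ref{P:limit}. Theorem \ref{T:high} follows from Propositions \ref{P:high} and \ref{P:limit}, since $1\leq\mu_4\leq c_0D$ forces $D\geq8$. Theorem \ref{T:low} follows from Proposition \ref{P:low} by Markov's inequality and the Borel--Cantelli lemma.

In Corollary \ref{C:sign} we have $m=1-2\varrho$ and $\mu_4=1$. The case $\varrho<\varrho_c$ is Theorem \ref{T:high}(a). Whenever \eqref{E:limit} holds, $\P(E\cap\{\pm Z_n>0\})\to\P(E)/2$ for each event $E$. Taking $E$ to be the event that $Z_n\geq0$ eventually, or that $Z_n\leq0$ eventually, shows that both events are null. This proves the corollary.

\subsection{Idea of Proof of Propositions \ref{P:small}--\ref{P:low}}
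\begin{enumerate}
\item When $m=0$, we cut the four paths at their collisions. As in \eqref{E:loops}, the weight between two consecutive collisions is at most $\mu_4[D^{-1}+3(\pi_D-D^{-1})]=\mu_4/K_D$. So \eqref{E:H} is bounded by a geometric series.
\item When $m>0$, a path may leave its partner. Most such events involve only one pair, and they are absorbed exactly by the normalization $\lambda$. The others require the two pairs to be close, and their total weight is small when $m$ is small.
\item Near $m^2=\pi_D$ the separations can be long, and we use \eqref{E:network} instead. The terms of $|U|^2$ in which two paths stay together give a renewal equation. The other terms form a martingale. Its variance is the cost of exchanging partners, and it is at most $C\kappa\beta S$ times the sum we are trying to bound. This factor is $O(\mu_4/D)$.
\item The same martingale estimate shows that the intensity $\sum_{H_t}|U|^2$ converges. The intensity is the conditional variance in \eqref{E:network}, so a Gaussian limit follows.
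\item For $D\leq3$ we have $\beta=\infty$. Weighting the law of the environment by the intensity favors constructive interference around unit squares along a random path. A statistic built from these squares detects the change, with a signal-to-noise ratio given by partial sums of $\beta$.
\end{enumerate}

\section{Proof of Proposition \ref{P:small}}\label{S:small}
We need the following facts about directed walks, which are proved in \S\ref{S:walks}.

\begin{lemma}[Collision estimates]\label{L:walks}
Let $D\geq4$.
\begin{enumerate}
\item[(a)] We have $K_D>1.2$ and $\pi_D<1/2$.
\item[(b)] We have $\sum_tp_t^*<\infty$. For $D\geq8$, $\sum_{t\geq2}t^2p_t^*\leq C/D^2$ with $C$ universal.
\item[(c)] If $m^2\leq\pi_D$, then
\[\beta~\leq~\sum_{t\geq1}G_t^*~\leq~\frac1{q_1}\Big(1-q_1+\sum_{t\geq1}p_t^*\Big).\]
\end{enumerate}
\end{lemma}

Fix $D$ and $K$, and let $m\to0$. From $\lambda=D\sigma^2/q_1\geq D\sigma^2$ we get $\theta\to0$. Hence $q_1\to1$ and $\lambda\to D$. Since $G_t^*\geq q_1^tp_t^*$, Lemma \ref{L:walks}(c) gives
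\begin{equation}\label{E:tail}
\limsup_{m\to0}\sum_{t>T}G_t^*~\leq~\sum_{t>T}p_t^*\qquad\text{for every }T\geq0.
\end{equation}

A \emph{configuration} is an ordered list of four sites in one layer. Its weight is a product over its distinct sites, with factor $m,1,K,K$ for a site of multiplicity $1,2,3,4$ respectively. A configuration is a \emph{collision} if its four sites agree, and it is \emph{paired} if it has two sites of multiplicity two. These two kinds are called \emph{even}. Any other configuration has weight at most $Km$.

Give a quadruple of $t$-step paths the weight $\lambda^{-2t}$ times the product of the weights of its configurations, omitting the initial one. Since $\E|\xi|^3\leq K$, expanding $\E|\psi(z)|^4$ bounds it by the total weight of the quadruples from $0$ to $z$. Also $R(z)\leq\E|\psi(z)|^4$.

Call a quadruple an \emph{excursion} if it starts from the collision at $0$ and ends at its next collision. Let $\mathcal R$ be the total weight of all excursions. It depends only on $D,K,m$, and cutting at collisions gives $\sum_zR(z)\leq\sum_{k\geq0}\mathcal R^k$. It therefore suffices to prove
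\begin{equation}\label{E:exc}
\limsup_{m\to0}\mathcal R~\leq~K/K_D.
\end{equation}

Cut an excursion at its even configurations into \emph{moves}. We distinguish three kinds.
\begin{itemize}
\item A \emph{short} move has duration one.
\item A \emph{regular} move has duration at least two, starts from a paired configuration, and keeps the two pairs on disjoint sets of sites throughout.
\item All other moves are \emph{irregular}.
\end{itemize}
A regular move ends with the pairing it started with. So does a short move from one paired configuration to another, because two distinct sites have at most one common successor.

Let $\varepsilon$ be the total weight of all irregular moves, counted up to translation. In such a move of duration $\ell$, the two pairs share a site at some time, so their initial separation lies in $[-\ell,\ell]^D$. None of the $\ell-1$ interior configurations is even. For small $m$ we have $\lambda\geq1$, and so
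\[\varepsilon~\leq~\sum_{\ell\geq2}3(2\ell+1)^DD^{4\ell}K(Km)^{\ell-1}~\longrightarrow~0.\]

Call a sequence of short and regular moves \emph{clean} if it has no collision at an interior time. A non-empty clean sequence splits into two pairs of paths. Each pair is together at both ends, and the two pairs share no site at interior times. Its weight is thus at most $K$ times the product of the weights that the two pairs have in the expansion of $\E|\psi|^2$.

Prescribe the first and last configurations of a clean sequence, each up to translation. For each of the three pairings, the displacement of one pair then determines that of the other. By \eqref{E:second}, the clean sequences of duration $t\geq1$ with these ends have total weight at most
\begin{equation}\label{E:clean}
3K\sigma^{-4}g_tG_t^*~\leq~3K\sigma^{-4}G_t^*.
\end{equation}
Put $\Lambda=1+3K\sigma^{-4}\sum_tG_t^*$, which stays bounded by \eqref{E:tail}. An excursion with $k$ irregular moves consists of these moves and $k+1$ clean sequences, possibly empty, whose ends are determined by the moves. Hence the excursions that are not clean have total weight at most $\sum_{k\geq1}\Lambda^{k+1}\varepsilon^k$, which tends to zero.

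It remains to count the clean excursions. By \eqref{E:tail} and \eqref{E:clean}, those of duration greater than $T$ contribute at most $3K\sum_{t>T}p_t^*$ in the limit. There are finitely many of duration at most $T$, and those containing a regular move have weight $O(m)$. An excursion made of short moves is either a single step, or a loop of two walks together with one of three pairings. At $\lambda=D$, all such excursions have total weight
\[\frac KD+3K\Big(\pi_D-\frac1D\Big)~=~\frac K{K_D}.\]
Letting $T\to\infty$ proves \eqref{E:exc}. \hfill$\square$

\subsection{Proof of Lemma \ref{L:walks}}\label{S:walks}
(a) The difference of two directed walks stays put with probability $1/D$. Otherwise it moves by a uniformly chosen $e_i-e_j$ with $i\neq j$. Thus $\pi_D=D^{-1}+(1-D^{-1})r_D$, where $r_D$ is the return probability of the walk that always moves. With $\alpha_i$ independent and uniform on $[0,2\pi]$, Fourier inversion gives
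\[\frac1{1-r_D}=\E\frac1{1-\varphi_D},\qquad \varphi_D=\frac1{D(D-1)}\sum_{i\neq j}\cos(\alpha_i-\alpha_j).\]
Now $\varphi_D$ is the average of the copies of $\varphi_4$ indexed by the four-element subsets of $\{1,\ldots,D\}$. Jensen's inequality therefore gives $r_D\leq r_4$. For $D=4$ the walk is simple random walk on the face-centered cubic lattice, and Watson's evaluation \cite{Wat} gives
\[\frac1{1-r_4}~=~\frac{9\,\Gamma(1/3)^6}{2^{14/3}\pi^4}~=~1.3446\ldots\]
So $r_D<0.26$. It follows that $\pi_D<\frac14+\frac34(0.26)<\frac12$ and that
\[K_D^{-1}~=~D^{-1}+3(1-D^{-1})r_D~<~\tfrac14+\tfrac94\,r_4+10^{-3}~<~0.83.\]

(b) The sequence $p_t^*$ is non-increasing, and $p_t^*\leq t!/D^t$. For $2\leq t\leq D$ this gives $t^2p_t^*\leq D^{-2}t^4\,t!/t^t$, and $\sum_tt^4\,t!/t^t<\infty$. For $j\geq1$, Stirling's formula gives
\[p_{jD}^*~=~\frac{(jD)!}{(j!)^DD^{jD}}~\leq~3\sqrt{jD}\,(6j)^{-D/2}.\]
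This is summable in $j$ for $D\geq4$. For $D\geq8$ it yields
\[\sum_{t\geq D}t^2p_t^*~\leq~12\,D^{7/2}6^{-D/2}\sum_{j\geq1}j^{-3/2}~\leq~C/D^2.\]

(c) The first inequality holds because $g_t\leq1$. Let $J_k$ be the number of steps of duration one among the first $k$ steps of the walk with step law $q$. Given all the durations, the steps are independent, and those of duration one are uniform on $\{e_1,\ldots,e_D\}$. The conditional probability of being at a given site after $k$ steps is therefore at most $p^*_{J_k}$. Summing over the time at which step $k$ ends, and then over $k$, we get $\sum_tG_t^*\leq\sum_{k\geq1}\E p^*_{J_k}$. The expected number of $k\geq1$ with $J_k=j$ is $(1-q_1)/q_1$ for $j=0$, and $1/q_1$ for $j\geq1$. \hfill$\square$

\section{Proof of Proposition \ref{P:high}}\label{S:high}
In this section $C$ denotes a universal constant. We square \eqref{E:network} and separate the terms in which the two paths use the same site. With $\tau=\sigma^{-2}\E(\xi-m)^2$, this gives
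\begin{equation}\label{E:renewal}
|U|^2=\delta_0+q*|U|^2+\Delta,\qquad U^2=\delta_0+(1-\tau)q+\tau\,q*U^2+\widetilde\Delta,
\end{equation}
where
\begin{align*}
\Delta(z)&=\sum_{y,y'}a(z-y)a(z-y')\left[Y(y)\overline{Y(y')}-\one_{y=y'}|U(y)|^2\right],\\
\widetilde\Delta(z)&=\sum_{y,y'}a(z-y)a(z-y')\left[Y(y)Y(y')-\one_{y=y'}\E[\eta_y^2]\,U(y)^2\right].
\end{align*}
The second identity will be used only in \S\ref{S:limit}.

\begin{lemma}[Cost of exchanging partners]\label{L:forms}
Suppose $\mu_4<\infty$.
\begin{enumerate}
\item[(a)] For a finitely supported real function $c$ on $\N^D$,
\[\E\Big|\sum_yc(y)Y(y)\Big|^4~\leq~C\,\E\Big(\sum_yc(y)^2|U(y)|^2\Big)^2+C\kappa\sum_yc(y)^4R(y).\]
\item[(b)] Let $\phi:\Z^D\to\mathbb C$ vanish on all sufficiently late layers, and put
\[c_\phi(y,y')=\sum_z\phi(z)a(z-y)a(z-y').\]
Then $\sum_z\phi(z)\Delta(z)$ has mean zero, and
\[\E\Big|\sum_z\phi(z)\Delta(z)\Big|^2~\leq~C\kappa\sum_{y,y'}|c_\phi(y,y')|^2R(y).\]
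The same holds for $\widetilde\Delta$.
\end{enumerate}
\end{lemma}

We prove the lemma in \S\ref{S:forms}. Solving the first equation in \eqref{E:renewal} gives $q*|U|^2=G+G*\Delta$. Fix $x\neq0$. We apply Lemma \ref{L:forms}(a) to \eqref{E:network}, and then Lemma \ref{L:forms}(b) with $\phi_x(z)=G(x-z)$, to get
\begin{equation}\label{E:R}
R(x)~\leq~CG(x)^2+C\kappa\sum_yR(y)\Big[q(x-y)^2+\sum_{y'}c_{\phi_x}(y,y')^2\Big].
\end{equation}
Only sites with $t(y)<t(x)$ contribute. For fixed $y$, translation invariance and the Cauchy--Schwarz inequality give
\[\sum_{x,y'}c_{\phi_x}(y,y')^2~=~\sum_{z,z'}G(z)G(z')\,r(z-z')^2~\leq~\beta S.\]
Also $\sum_xq(x)^2\leq\beta$. Let $R_n=\sum_{t(x)\leq n}R(x)$, which is finite. Summing \eqref{E:R}, we obtain
\begin{equation}\label{E:close}
R_n~\leq~1+C\beta+C\kappa\beta(1+S)R_n.
\end{equation}

Now let $D\geq8$. By \eqref{E:S}, the bound $A^2\leq D$ and Lemma \ref{L:walks}(b), we have $S\leq C$. Next,
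\[\frac{1-q_1}{q_1}~=~D\sum_{t\geq2}\theta^{2t-2}u_t~\leq~\frac CD,\]
so Lemma \ref{L:walks}(b) and (c) give $\beta\leq C/D$. Finally, $\sigma^2\geq1-\pi_D>1/2$, so $\kappa\leq64\mu_4$. The coefficient of $R_n$ on the right of \eqref{E:close} is thus at most $C\mu_4/D$. This is at most $1/2$ if $c_0$ is small enough, and then $\sup_nR_n<\infty$. \hfill$\square$

\subsection{Proof of Lemma \ref{L:forms}}\label{S:forms}
Rosenthal's inequality for martingale differences $d_i$ \cite[Theorem 2.12]{HH} states that
\[\E\Big|\sum_id_i\Big|^4~\leq~C\,\E\Big(\sum_i\E\big[|d_i|^2\,\big|\,\mathcal G_{i-1}\big]\Big)^2+C\sum_i\E|d_i|^4.\]
Applying it to the terms with $y\neq0$ gives (a), since the deterministic term $c(0)$ only changes the constant. By Minkowski's inequality, (a) implies
\begin{equation}\label{E:linear}
\Big(\E\Big|\sum_yc(y)Y(y)\Big|^4\Big)^{1/2}~\leq~C\sqrt\kappa\sum_yc(y)^2R(y)^{1/2}.
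\end{equation}

For (b) we may take $\phi$ real. Write $c=c_\phi$, which is symmetric, and let $L_y=\sum_{y'}c(y,y')Y(y')$, the sum being over the sites that precede $y$ in our ordering. Then $\sum_z\phi(z)\Delta(z)=\sum_{y\neq0}d_y$, where
\[d_y~=~c(y,y)\big(|\eta_y|^2-1\big)|U(y)|^2+2\re\big(\eta_yU(y)\overline{L_y}\big).\]
This is a finite sum of martingale differences. By the Cauchy--Schwarz inequality and \eqref{E:linear},
\[\E d_y^2~\leq~2\kappa\,c(y,y)^2R(y)+8\big(R(y)\,\E|L_y|^4\big)^{1/2}~\leq~C\kappa\sum_{y'}c(y,y')^2\sqrt{R(y)R(y')}.\]
Now sum over $y$, and use $2\sqrt{R(y)R(y')}\leq R(y)+R(y')$ and the symmetry of $c$. For $\widetilde\Delta$ the differences are $c(y,y)(\eta_y^2-\tau)U(y)^2+2\eta_yU(y)L_y$, and they obey the same bound. \hfill$\square$

\section{Proof of Proposition \ref{P:limit}}\label{S:limit}
If $m^2>\pi_D$, then $\theta=1$ and $\sum_tg_t<\infty$. By \eqref{E:network} and \eqref{E:second}, $Z_n/\E Z_n$ is a martingale bounded in $L^2$. It converges almost surely to a limit $M$ with $\E M=1$.

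Under the second set of hypotheses, $\bar t$ and $S$ are finite, either because $\theta<1$ or by Lemma \ref{L:walks}(b). Define
\[Q_t=\sum_{z\in H_t}|U(z)|^2,\qquad \widetilde Q_t=\sum_{z\in H_t}U(z)^2.\]

\begin{lemma}[Convergence of the intensity]\label{L:intensity}
Under the second set of hypotheses and \eqref{E:H}, $Q_t$ converges in $L^2$ to a limit $Q$ with $\E Q=1/\bar t$. If $\xi$ is not real, then $\widetilde Q_t\to0$ in $L^2$.
\end{lemma}

\begin{lemma}[Non-vanishing]\label{L:nonzero}
In their respective cases, $M\neq0$ and $Q>0$ almost surely.
\end{lemma}

These lemmas are proved below. Lemma \ref{L:nonzero} completes the case $m^2>\pi_D$. For the other case we use the martingale central limit theorem in the following form \cite[Corollary 3.1]{HH}. Let $(d_{n,i})_{i\leq k_n}$, with $k_n\uparrow\infty$, be real martingale differences for a filtration that does not depend on $n$. Suppose that the sum of their conditional variances tends in probability to a finite $V$, and that $\sum_i\E d_{n,i}^4\to0$. Then $\sum_id_{n,i}$ converges stably to $\sqrt V$ times an independent standard Gaussian.

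For $0\leq t\leq n$, put
\[w_{n,t}=\theta^{n-t}\Big(\sum_{s=0}^n\theta^{2s}\Big)^{-1/2}.\]
Then $\sum_tw_{n,t}^2=1$, and $w_{n,t}\to0$ for each fixed $t$. So averaging with the weights $w_{n,t}^2$ preserves limits. Fix $\zeta\in\mathbb C$, and consider the differences $w_{n,t(y)}\re(\zeta Y(y))$ for $1\leq t(y)\leq n$. Their fourth moments sum to at most $|\zeta|^4\kappa\sum_yw_{n,t(y)}^4R(y)$, which tends to zero by \eqref{E:H}. Their conditional variances sum to
\[\frac12\sum_{t=1}^nw_{n,t}^2\left(|\zeta|^2Q_t+\re\big(\zeta^2\tau\widetilde Q_t\big)\right).\]
By Lemma \ref{L:intensity}, this tends in $L^2$ to $(\re\zeta)^2Q$ if $\xi$ is real, and to $|\zeta|^2Q/2$ otherwise. In both cases the limit is $Q\,\E[\re(\zeta\mN)^2]$.

By the Cram\'er--Wold device, $\sum_yw_{n,t(y)}Y(y)$ converges stably to $\sqrt Q\,\mN$. By \eqref{E:network} this sum is a positive multiple of $Z_n$, and its second moment is $\sum_tw_{n,t}^2g_t\to1/\bar t$. Together with Lemma \ref{L:nonzero}, this proves \eqref{E:limit} with $W=\bar tQ$. \hfill$\square$

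\subsection{Proof of Lemma \ref{L:intensity}}
Suppose that the functions $\phi_k$ are as in Lemma \ref{L:forms}(b), are bounded by $2$, and tend to zero pointwise. Then $c_{\phi_k}\to0$ pointwise, and $|c_{\phi_k}(y,y')|\leq2r(y-y')$. Moreover,
\[\sum_{y,y'}r(y-y')^2R(y)~=~S\sum_yR(y)~<~\infty.\]
Lemma \ref{L:forms}(b) and dominated convergence therefore give
\begin{equation}\label{E:dom}
\sum_z\phi_k(z)\Delta(z)\to0,\qquad \sum_z\phi_k(z)\widetilde\Delta(z)\to0\qquad\text{in }L^2.
\end{equation}
Summing the first equation in \eqref{E:renewal} over each layer and solving it, we find
\[Q_n~=~g_n+\sum_zg_{n-t(z)}\Delta(z).\]
Since $g_n\to1/\bar t$, we may apply \eqref{E:dom} to $g_{n-t(z)}-g_{n'-t(z)}$ with $n,n'\to\infty$. So $Q_n$ is Cauchy in $L^2$, and $\E Q_n=g_n\to1/\bar t$.

Now suppose that $\xi$ is not real. We claim that $1-\tau\sum_tq_ts^t$ has no zero in the closed unit disc. If $m=0$, our normalization gives $|\tau|<1$, and the claim is clear. If $m>0$, then every $q_t$ is positive, so a zero would require $\tau s^t=1$ for all $t\geq1$. This forces $\tau=1$, which means that $\xi$ is real.

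By Wiener's lemma, the Taylor coefficients $\tilde g_t$ of $(1-\tau\sum_tq_ts^t)^{-1}$ are summable, and so tend to zero. They also satisfy $|\tilde g_t|\leq g_t\leq1$. With $\tilde g_t=0$ for $t<0$, the second equation in \eqref{E:renewal} gives
\[\widetilde Q_n~=~\tilde g_n+(1-\tau)\sum_{t\geq1}q_t\tilde g_{n-t}+\sum_z\tilde g_{n-t(z)}\widetilde\Delta(z).\]
This tends to zero in $L^2$ by \eqref{E:dom}. \hfill$\square$

\subsection{Proof of Lemma \ref{L:nonzero}}
Let $\mathcal F_k$ be generated by the weights in layers $1,\ldots,k$. The site $z=ke_1$ is reached by a single path. Replace $\xi_z$ by an independent copy $\xi_z'$, and mark the resulting quantities with a prime. Use the superscript $(z)$ for the model started at $z$, which depends only on the layers after $k$. With
\[b=\lambda^{-k/2}(\xi_z-\xi_z')\prod_{s=1}^{k-1}\xi_{se_1},\]
we have $M-M'=bM^{(z)}$ in the first case. In the second, $U(y)-U'(y)=b\,U^{(z)}(y-z)$ for $t(y)>k$, so the triangle inequality gives $|b|\sqrt{Q^{(z)}}\leq\sqrt Q+\sqrt{Q'}$.

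Let $F$ stand for $M$ or $Q$. If $\xi_z\neq\xi_z'$ and $F^{(z)}\neq0$, then almost surely $F$ and $F'$ are not both zero. They have the same conditional law given $\mathcal F_{k-1}$, so
\[\P(F\neq0\mid\mathcal F_{k-1})~\geq~\tfrac12\,\P(\xi_z\neq\xi_z')\,\P(F\neq0).\]
The right side does not depend on $k$, and it is positive because $\E F\neq0$. By L\'evy's zero-one law, the left side tends to $\one_{F\neq0}$. \hfill$\square$

\section{Proof of Proposition \ref{P:low}}\label{S:low}
Let $D\leq3$. Then $\theta<1$ and $q$ is a probability distribution. Constants may now depend on the law of $\xi$. We write $z^\perp=z-\frac{t(z)}D(1,\ldots,1)$, and $\norm{\cdot}$ is the $\ell^2$ norm.

Let $n$ be even. Partition each layer into \emph{boxes}, by placing the first $D-1$ coordinates in a grid of side $\lceil\sqrt n\rceil$. All boxes are translates of the box $B_0\subset H_0$ that contains the origin. For $h$ supported in $B_0$ and $z\in H_n$, define
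\[T_nh(z)=\lambda^{-n/2}\sum_{\gamma:\,\gamma_0\in H_0,\ \gamma_n=z}h(\gamma_0)\,\xi^\gamma,\qquad \xi^\gamma=\prod_{t=1}^n\xi_{\gamma_t}.\]

\begin{definition}[The two-path measure]
A \emph{piece} of duration $s\geq1$ is a pair of $s$-step paths with a common endpoint, taken up to translation. We give it mass $\sigma^2m^{2s-2}\lambda^{-s}$. The pieces of duration $s$ have total mass $A^2\theta^{2s-2}$, and those that also have a common starting point have total mass $q_s$.

For $x\in H_0$, let $\mathbf P_x$ be the law of the infinite pair $(\gamma,\gamma')$ obtained by concatenating independent pieces, each chosen in proportion to its mass. The first is chosen among all pieces and placed so that $\gamma_0=x$. The others are chosen among the pieces with a common starting point.
\end{definition}

The endpoints of the pieces form a walk with step law $q$. We call them renewal points.

\begin{definition}[Skeletons]
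The \emph{skeleton} $\sk$ of a pair $(\gamma,\gamma')$ is its restriction to the even times in $[0,n]$. Let $\Psi_\sk$ be the sum of $\xi^\gamma\overline{\xi^{\gamma'}}$ over the $n$-step pairs with skeleton $\sk$. If $\E\Psi_\sk>0$, put
\[\E_\sk f=\E[f\Psi_\sk]/\E\Psi_\sk.\]
\end{definition}

The condition $\E\Psi_\sk>0$ holds $\mathbf P_x$-almost surely. The functional $\E_\sk$ has total mass one but need not be positive.

\begin{lemma}[Reduction to two paths]\label{L:two}
Let $h$ be a unit vector supported in $B_0$, and let $B\subset H_n$. Let $f$ be a bounded real function of the weights in $H_3\cup H_5\cup\cdots\cup H_{n-1}$. Then
\[\E\big[f\norm{\one_BT_nh}^2\big]~\leq~C\max_{x\in B_0}\mathbf E_x\big[\one_{\gamma_n\in B}\,|\E_\sk f|\big].\]
Moreover, for $x\in B_0$ and $t\geq1$,
\begin{equation}\label{E:diffusive}
\mathbf E_x\max_{s\leq n}|\gamma_s^\perp|^6\leq Cn^3,\qquad \sum_{z\in H_t}|z^\perp|^6G(z)\leq Ct^3.
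\end{equation}
\end{lemma}

\begin{lemma}[Loss of intensity]\label{L:loss}
Let $\epsilon_n$ be the supremum of $\E\norm{T_nh}$ over unit vectors $h$ supported in $B_0$. Then $\epsilon_n\to0$ as $n\to\infty$ through even integers.
\end{lemma}

Assume the lemmas for now. At most $C(k+1)$ boxes $B\subset H_n$ satisfy $k\leq\min_{z\in B}|z^\perp|/\sqrt n<k+1$. For $k\geq1$, Lemma \ref{L:two} with $f=1$ gives $\E\norm{\one_BT_nh}\leq Ck^{-3}$ for each of them. So for every $k_0\geq 1$,
\[\sum_B\E\norm{\one_BT_nh}~\leq~Ck_0^2\epsilon_n+C/k_0.\]
Choose $k_0$, and then $n$, so that the right side is at most $1/2$.

Split the restriction of $\psi$ to $H_{jn}$ into boxes. It is independent of the later layers, so the triangle inequality and induction give
\[\sum_{B\subset H_{jn}}\E\norm{\one_B\psi}~\leq~2^{-j}.\]
For $jn\leq N<(j+1)n$, the Cauchy--Schwarz inequality now yields
\[\lambda^{-N/2}\,\E|Z_N|~\leq~C\,\E\sum_{z\in H_{jn}}|\psi(z)|~\leq~C(N+1)2^{-j}.\]
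This proves the proposition. \hfill$\square$

\subsection{Proof of Lemma \ref{L:two}}
The left side of the first inequality equals $\sum_{x,x'}h(x)\overline{h(x')}k(x,x')$, where
\[k(x,x')=\lambda^{-n}\sum_\sk\E[f\Psi_\sk].\]
Here $\sk$ runs over the skeletons that start at $(x,x')$ and end at a common point of $B$. The matrix $k$ is Hermitian, so the quadratic form is at most $\max_{x\in B_0}\sum_{x'}|k(x,x')|$.

The variable $\Psi_\sk$ is a product of independent factors, one for each layer. If $\E\Psi_\sk=0$, then $m=0$, and the factor of $H_1$ or of some even layer has mean zero. Indeed, if the two paths agree at all positive even times, then all the other factors have positive mean. As $f$ does not depend on $H_1$ or on the even layers, such skeletons do not contribute to $k$. For the other skeletons, $|\E[f\Psi_\sk]|=|\E_\sk f|\,\E\Psi_\sk$.

For a pair with $\gamma_0=x$ and $\gamma_n=\gamma_n'$ we have
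\[\lambda^{-n}\,\E\big[\xi^\gamma\overline{\xi^{\gamma'}}\big]~=~\lambda^{-n}\prod_{t=1}^{n-1}\big(m^2+\sigma^2\one_{\gamma_t=\gamma_t'}\big).\]
Expand the product, and cut the pair at time $n$ and at the times where the second term is chosen. The result is $A^2/(\sigma^2(1-\theta^2))$ times the $\mathbf P_x$-probability that the first $n$ steps are $(\gamma,\gamma')$ and that $n$ is a renewal time. Summing over pairs proves the first inequality.

The durations of the pieces have exponential tails. By the symmetry among the coordinates, the transverse displacement of $\gamma$ over a piece has mean zero. At most $n$ pieces begin before time $n$. By the inequalities of Doob and Rosenthal, the largest of the first $n$ partial sums of these displacements has sixth moment at most $Cn^3$. The longest of the first $n$ durations has sixth moment at most $Cn$. Since $|x^\perp|\leq C\sqrt n$, this gives the first bound in \eqref{E:diffusive}. The second follows in the same way, with the first piece omitted. \hfill$\square$

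\subsection{Proof of Lemma \ref{L:loss}}
Since $\xi$ is not constant, there is a real function $\chi$ with
\[|\chi|\leq1,\qquad \E\chi(\xi)=0,\qquad \alpha:=|\E[\chi(\xi)\xi]|^2>0.\]
Write $e=e_1+e_2$. The variable
\[\omega_y=\chi(\xi_{y+e_1})\,\chi(\xi_{y+e_2})\]
compares the two routes from $y$ to $y+e$.

Fix $L,\rho\geq1$. Below, $c$ and $C$ do not depend on $L,\rho,n$. Let $\mathcal Z=H_2\cup H_4\cup\cdots\cup H_{2L}$ and $\beta_L=\sum_{z\in\mathcal Z}G(z)^2$. We have $g_t\geq c$, and by \eqref{E:diffusive} at least half of the mass of $G$ on $H_t$ lies on a set of at most $Ct^{(D-1)/2}$ sites. By the Cauchy--Schwarz inequality, $\sum_{H_t}G^2\geq c/t$. Hence $\beta_L\to\infty$ as $L\to\infty$.

Let $\mathcal Y$ be the set of sites whose time is even and lies in $[2,n-2L-4]$. Let $\mathcal Y_\rho=\{y\in\mathcal Y:|y^\perp|\leq\rho\sqrt n\}$. Our test statistic is
\[X=\sum_{y\in\mathcal Y_\rho}\Omega_y,\qquad \Omega_y=\sum_{z\in\mathcal Z}G(z)\,\omega_y\,\omega_{y+e+z}.\]
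The products $\omega_y\omega_{y+e+z}$ involve distinct sets of four sites, so they are centered and orthogonal. Since $D\leq3$,
\begin{equation}\label{E:varX}
\E X^2~\leq~|\mathcal Y_\rho|\,\beta_L~\leq~C\rho^2n^2\beta_L.
\end{equation}

\emph{The tilted mean.} Put $b_y=\E_\sk\omega_y$. In layer $t(y)+1$, the factor of $\Psi_\sk$ is $\sum_{v\in I,\,v'\in I'}\xi_v\overline{\xi_{v'}}$. Here $I$ and $I'$ are the sets of one or two sites through which the skeleton allows $\gamma$ and $\gamma'$ to pass. Now $\E[\omega_y\xi_v\overline{\xi_{v'}}]$ equals $\alpha$ if $\{v,v'\}=\{y+e_1,y+e_2\}$, and it is zero otherwise. Consequently:
\begin{itemize}
\item $0\leq b_y\leq C$, and $b_y=0$ unless $|y-\gamma_{t(y)}|\leq2$;
\item $b_y=\alpha/(1+m^2)$ if both paths visit $y$ and $y+e$.
\end{itemize}
Define
\[\Phi_n=\sum_{y\in\mathcal Y}\sum_{z\in\mathcal Z}G(z)\,b_y\,b_{y+e+z}.\]
Since $\E_\sk$ factors over layers, $\E_\sk X$ is the same sum restricted to $y\in\mathcal Y_\rho$. Thus $0\leq\E_\sk X\leq\Phi_n$. Equality holds on the right outside the event $E=\{\max_{s\leq n}|\gamma_s^\perp|>\rho\sqrt n-2\}$. By \eqref{E:diffusive}, $\mathbf P_x(E)\leq C/\rho^2$ for $x\in B_0$ and large $n$.

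The contribution to $\Phi_n$ from each even time is a bounded, translation-invariant function of the pair over the next $2L+4$ steps. Cut the pair at its even renewal times. Apart from the first, the resulting blocks are i.i.d., and they have finite mean duration because $q_1>0$. By the ergodic theorem, $\Phi_n/n$ converges almost surely and boundedly to a constant $\nu=\nu(L)$. The law of $\Phi_n$ does not depend on $x$.

To bound $\nu$ from below, note that a late time is a renewal time with probability tending to $1/\bar t$. From a renewal point $y$, the next two pieces have duration one and end at $y+e$ with probability $2q_1^2/D^2$. Then $y+e+z$ is a renewal point with probability $G(z)$, and from there the same two steps again have probability $2q_1^2/D^2$. All terms of $\Phi_n$ are non-negative, so
\begin{equation}\label{E:drift}
\nu~\geq~c\,\beta_L.
\end{equation}
Finally, $|\E_\sk X-\nu n|\leq|\Phi_n-\nu n|+\nu n\one_E$. Hence, uniformly in $x\in B_0$,
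\begin{equation}\label{E:bias}
\mathbf E_x\big(\E_\sk X-\nu n\big)^2~\leq~C\nu^2n^2/\rho^2+o(n^2).
\end{equation}

\emph{The tilted variance.} The factor of $\Psi_\sk$ in a layer splits in two when the sites available to $\gamma$ and $\gamma'$ there are disjoint. So $\Psi_\sk$ is a product of integrable factors that depend on disjoint sets of at most three sites. Each set has bounded diameter and lies next to the skeleton. Up to relabelling of the sites, the factors come from a finite list. Therefore $\E_\sk$ is integration against a product of complex measures, each of total mass one and total variation at most $C$. On all other sites it uses the original law.

It follows, for a constant $C_L$, that the covariance $\E_\sk[\Omega_y\Omega_{y'}]-\E_\sk\Omega_y\,\E_\sk\Omega_{y'}$ is bounded by $C_L$ and vanishes when $|y-y'|>C_L$. It equals the covariance under $\P$ unless $y$ is within distance $C_L$ of the skeleton. Only $O_L(n)$ covariances are therefore changed, and
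\begin{equation}\label{E:tiltvar}
\big|\E_\sk(X-\nu n)^2\big|~\leq~\E X^2+O_L(n)+\big(\E_\sk X-\nu n\big)^2.
\end{equation}

\emph{Conclusion.} Since $\nu n\leq|X|+|X-\nu n|$, the Cauchy--Schwarz inequality gives
\[\nu n\,\E\norm{T_nh}~\leq~\big(\E X^2\big)^{1/2}\big(\E\norm{T_nh}^2\big)^{1/2}+\Big(\E\big[(X-\nu n)^2\norm{T_nh}^2\big]\Big)^{1/2}.\]
Apply Lemma \ref{L:two} with $B=H_n$, first to $f=1$ and then to $f=(X-\nu n)^2$. By \eqref{E:varX}--\eqref{E:tiltvar},
\[\limsup_{n\to\infty}\epsilon_n~\leq~C\left(\frac{\rho}{\sqrt{\beta_L}}+\frac1\rho\right).\]
Letting $L\to\infty$ and then $\rho\to\infty$ completes the proof. \hfill$\square$

\end{document}
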